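# Exact Multi-step Sampling of Integrals of Hölder Functions along the Brownian Bridge

Claude

*Autonomous unpublished manuscript*

The time integral of a function along a $d$-dimensional Brownian bridge is considered. The function may be vector-valued. It is time-independent, locally Hölder continuous with known bounds, and available only through its values. An algorithm is constructed that samples the law of the integral exactly, from finitely many values, whenever this law is absolutely continuous. Under a growth condition and a negative moment condition, its expected cost in the real-number model is polynomial in the dimension, the Hölder bound, and that moment. The moment condition holds for every scalar function with different values at the two ends of the bridge. For methods that work from function values on a whole class of functions, neither absolute continuity nor the knowledge of bounds can be dispensed with.

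## 1. INTRODUCTION

Monte Carlo methods for functional integrals replace a continuous path by finitely many of its values. Wagner [21, 22] showed how to remove the resulting error from the mean. The aim of this paper is to remove it from the whole distribution.

Let $w$ be the $d$-dimensional Brownian bridge from $x_0$ at time $0$ to $x$ at time $1$, and let

$$A:=\int_0^1 c(w(s))\,ds,\qquad c:R^d\to R^k. \tag{1.1}$$

Other time intervals reduce to this one by scaling. For $k=1$, the Feynman–Kac integral is $I_c:=\mathbb E\,e^{A}$.

The unbiased estimators of $I_c$ in [22] are substitutes for the one-point estimator $e^A$, which is set aside in [22, Section 7] because it depends on an infinite-dimensional object. The substitutes can be negative, they have additional variance, and they need more integrability than $I_c<\infty$.

Finitely many values of $c$ cannot determine $A$ for a given path. A Monte Carlo method, however, needs only a random variable with the law of $A$. Two problems arise:

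the existence problem: to decide when this law can be sampled exactly from finitely many values of $c$;

the cost problem: to do so at finite expected cost, without exponential dependence on $d$.

We solve the existence problem for time-independent, locally Hölder continuous functions with known bounds. One algorithm succeeds whenever $A$ has a density. This is the case if and only if the curve $c(w(\cdot))$ almost surely lies in no hyperplane. No derivative of $c$ is needed, and nothing about the density has to be supplied. We solve the cost problem when the Hölder bounds satisfy a growth condition and the width of this curve has a sufficiently high negative moment. For $k=1$, the inequality $c(x_0)\ne c(x)$ implies the moment condition, and some negative moment is necessary.

Integrals of type (1.1) have been sampled in special cases, where a transform or a series for the density is known (cf. [8, 11]). The exponential function is treated by exact simulation techniques in [15]. Paths can be approximated with a guaranteed error [3, 5], but this does not give an exact sample of $A$.

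The exact algorithms for diffusions in [2, 4] use rejection on path space. They do not apply to a Brownian motion taken together with its integral (1.1), which is a degenerate diffusion. The work closest to ours in method is that of Blanchet and Zhang [7], who combine an unbiased density estimator with Bernoulli factories [13, 16, 19]. They treat uniformly elliptic equations with smooth coefficients and use known Lipschitz and lower bounds for the density. Their running time has infinite mean. For recent work on exact simulation of diffusions, see [6, 10]. We know of no earlier exact method for (1.1) with a general Hölder function, even for $d=k=1$.

Section 2 describes the algorithm and states the main results. Examples follow in Section 3. Sections 4 and 5 provide the sampling procedures and the density estimates, and the theorems are proved in Section 6. Section 7 shows what no method can do. Section 8 lists the questions left open.

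## 2. MULTI-STEP SAMPLING; BASIC IDEAS AND RESULTS

The construction rests on three ideas:

— the sum of an integral along a given path and a small independent noise can be sampled exactly, although the integral itself stays unknown;

— the contribution $B$ of a few short time steps, across which $c$ changes its value, has a Lipschitz density, and this density has a bounded unbiased estimator;

— once $B$ has been observed with noise, the remaining uncertainty about $B$ can serve as the noise for the integral over all other steps.

Let $0<\alpha\le1$, and let $L:[0,\infty)\to[1,\infty)$ be nondecreasing. The class $\mathcal H(\alpha,L)$ consists of the functions $c:R^d\to R^k$ with

$$|c(y)-c(z)|\le L(r)\,|y-z|^\alpha\qquad\text{for } |y|,|z|\le r,\ r\ge 0. \tag{2.1}$$

The algorithm knows $d,k,\alpha,L,x_0,x$. We use the real-number model. An arithmetic operation, a comparison, an integer part, an elementary function, a uniform random number, and a value of $c$ or $L$ each cost one unit.

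The *width* of a compact set $S\subset R^k$ is
$$\min_{|e|=1}\Big(\max_{v\in S}e\cdot v-\min_{v\in S}e\cdot v\Big).$$
Let $\Delta$ be the width of $\{c(w(s)):0\le s\le1\}$. We call $c$ *nondegenerate* if $\Delta>0$ almost surely. For $k=1$ this means that $c$ is almost surely not constant along the path.

Put

$$\theta:=\alpha/20,\qquad q:=\lceil 6/\alpha\rceil,\qquad K:=k+q+3,\qquad m:=Kk+k+1 .$$

The letter $Z$ always denotes a new, independent noise vector in $R^k$ with the density

$$\kappa(z)=\text{const}\prod_{l=1}^k(1-z_l^2)_+^{\,q+1}.$$

The algorithm runs in stages $n=n_0,2n_0,4n_0,\dots$. Here $n_0$ is the least power of two exceeding $C_0d^4$, and $C_0$ is a sufficiently large constant depending only on $k$ and $\alpha$. At stage $n$ we write

$$h:=1/n,\qquad J_i:=[ih,(i+1)h],\qquad y_i:=w(ih),\qquad D_i:=c(y_{i+1})-c(y_i).$$

An index $i\in\{0,\dots,n-1\}$ is *regular* if

$$|y_i|\le n,\qquad L(|y_i|+3)\le n^{\theta},\qquad |y_{i+1}-y_i|\le n^{-1/4}. \tag{2.2}$$

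For a regular index, $|D_i|\le n^{-4\theta}$. We call $k$ vectors in $R^k$ *$t$-spanning* if the matrix formed by them has smallest singular value at least $t$.

A *block* is a set $I$ of $m$ regular indices, divided into a group $I_0=\{i_0,\dots,i_k\}$ and $K$ groups $I_1,\dots,I_K$ of $k$ indices each, such that

(B1) the vectors $D_i$, $i\in I_g$, are $n^{-2}$-spanning for each $g=1,\dots,K$;

(B2) the vectors $c(y_{i_l})-c(y_{i_0})$, $l=1,\dots,k$, are $n^{-\theta}$-spanning.

For a block we set

$$B:=\sum_{i\in I}\int_{J_i}c(w(s))\,ds,\qquad \bar B:=h\sum_{i\in I}c(y_i),\qquad R:=A-B .$$

Section 5 shows that $B$ has a density $p$, given the $y_i$. It also provides numbers $\Lambda$ and $\eta$, depending only on $n,k,\alpha$, and an unbiased estimator $\hat p(a)$ of $p(a)$ with $|\hat p(a)|\le\Lambda$. Put

$$\delta:=n^{-2},\qquad \varepsilon:=\frac{\delta}{k\Lambda},\qquad N:=\lceil 6\Lambda^2\delta^{-2}\ln(1/\eta)\rceil . \tag{2.3}$$

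One path $w$ is used throughout, and its values are generated as they are needed. Stage $n$ consists of four steps.

1. Search for a block none of whose intervals lies in an interval of a block chosen earlier. Choose the first one in a fixed order. If there is none, go to the next stage.
2. Generate $Y=B+\varepsilon Z$.
3. If $|Y-\bar B|>hn^{-2\theta}$, go to the next stage. Otherwise average $N$ independent copies of $\hat p(Y)$. If the average is below $3\delta$, go to the next stage.
4. Generate $O=Y+R+\varepsilon Z$, and accept it with probability $p(O-R)/(2\Lambda)$. Repeat until acceptance. Output $O$ and stop.

The quantities $B$, $R$, $Z$, and $p$ are never computed. Sections 4 and 5 explain how the steps are carried out without them.

THEOREM 2.1. *For $c\in\mathcal H(\alpha,L)$, the following assertions are equivalent:*

(i) *$c$ is nondegenerate;*

(ii) *the law of $A$ is absolutely continuous;*

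(iii) *the algorithm stops after finitely many operations almost surely.*

*If they hold, the output $O$ has exactly the law of $A$. This remains true jointly with the values $w(i/n_0)$, $0\le i\le n_0$.*

The second theorem concerns the cost problem. We suppose that

$$L(r)=L_0\exp(br/\sqrt d),\qquad L_0,\,b\ge1. \tag{2.4}$$

This covers exponential growth in a fixed dimension. It also covers polynomial growth of a fixed degree, at the price of a factor in $L_0$ that is polynomial in $d$.

THEOREM 2.2. *Let $c\in\mathcal H(\alpha,L)$ be nondegenerate, with $L$ given by* (2.4). *There are constants $C$ and $s$, depending only on $k,\alpha,b$, such that the expected cost of the algorithm is at most*

$$C\,\big(d\,L(|x_0|+|x|)\big)^{s}\,\big(1+\mathbb E\Delta^{-s}\big).$$

*If $k=1$ and $c(x_0)\neq c(x)$, then $c$ is automatically nondegenerate and $\mathbb E\Delta^{-s}\le|c(x)-c(x_0)|^{-s}$.*

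## 3. EXAMPLES

EXAMPLE 1. Let $k=1$, and let $c\in\mathcal H(\alpha,L)$ be nondegenerate. Then $e^{O}$ has the law of the one-point estimator $e^A$. It is positive, it is unbiased whenever $I_c<\infty$, and its second moment is $I_{2c}$.

For comparison, take the estimator of [22, Propositions 5.1 and 5.3] with intensity $\gamma$ and without measure substitution or shift. Its absolute moment is $I_{|c|}$, and its second moment is $I_{\gamma+c^2/\gamma}$. Both are infinite for $c(y)=-y^4$.

Positive unbiased estimators of $I_c$ for unbounded $c$ are known [12]. The sample $O$ gives more: $f(O)$ is distributed as $f(A)$ for every measurable $f$. Thus one sample serves all real and complex coupling constants, as well as the distribution function of $A$.

EXAMPLE 2. The following criterion covers closed paths and vector-valued functions. Suppose that, for some $r,\nu,a>0$, all unit vectors $e$, and all $t>0$,

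$$\operatorname{vol}\{y:\ |y-x_0|\le r,\ |e\cdot(c(y)-c(x_0))|\le t\}\le a\,t^\nu . \tag{3.1}$$

Then $\Delta$ has all negative moments.

To see this, fix an integer $M$ and consider, for small $t$, the times $s_i=i\,t^{\nu/d}$, $1\le i\le M$. The probability that some $w(s_i)$ lies outside the ball in (3.1) decays faster than any power of $t$. If all these points lie inside and $\Delta\le t$, then
$$|e\cdot(c(w(s_i))-c(x_0))|\le2t,\qquad i=1,\dots,M,$$
for some $e$ in a fixed net of $O(t^{-k})$ unit vectors. The transition densities between the times $s_i$ are $O(t^{-\nu/2})$. Hence $\mathbb P(\Delta\le t)=O(t^{\nu M/2-k})$, and $M$ is arbitrary.

Condition (3.1) holds for $c(y)=e^y$. It holds at $x_0=0$ for the nondifferentiable test potentials $0.1\sin|y|$ and $-0.5y^2+0.1\sin|y|$ of [22]. By the multivariate Remez inequality [9], it holds for every polynomial map such that $1,c_1,\dots,c_k$ are linearly independent.

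The same argument applies to a Brownian motion $W$ started at $x_0$. Draw $W(1)$ first, and integrate the bound of Theorem 2.2 with the Cauchy–Schwarz inequality. Under (2.4) and (3.1), this gives an exact sample of $(W(1),\int_0^1c(W(s))\,ds)$ at finite expected cost.

EXAMPLE 3. It is conjectured in [22] that the Metropolis principle can be combined with unbiased estimation. Noisy weights are one way to do this [1, 2]. Theorem 2.1 gives a version without noise.

Let $c\in\mathcal H(\alpha,L)$ be scalar, with $I_c<\infty$ and with level sets of measure zero. Then $c$ is nondegenerate for every bridge. Fix a time grid. The state of the chain consists of the path values at the grid points and the integrals $A_i$ of $c$ over the grid intervals.

Choose an interior grid point $i$ uniformly, and propose a new value from the bridge between its neighbours. Sample the two adjacent integrals $A'_{i-1},A_i'$ exactly, and accept with probability
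$$\min\{1,\exp(A'_{i-1}+A'_i-A_{i-1}-A_i)\}.$$
The proposal resamples a part of the state from its conditional law under the bridge measure. The chain is therefore reversible for the law of the state under the path measure $e^A\,d\mathbb P/I_c$. There is no time-step error.

## 4. AUXILIARY SAMPLING PROCEDURES

In Sections 4–6, $C$ denotes constants that may change from line to line. They depend only on $k$ and $\alpha$, and also on $b$ in cost bounds that use (2.4). A *$t$-coin* is a Bernoulli variable with mean $t$. Expected costs of nested procedures are multiplied by Wald's identity.

We first need a path with a known modulus of continuity. The idea of bounding all Lévy–Ciesielski coefficients in advance is taken from [5] (cf. also [3]).

LEMMA 4.1. *Let $\beta$ be the $d$-dimensional bridge from $0$ to $0$ on $[0,1]$. At expected cost $Cd$, one can generate a number $H$ with*
$$|\beta(s)-\beta(s')|\le H|s-s'|^{1/3}\quad\text{for all } s,s'.$$
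*Afterwards, any value $\beta(i2^{-l})$ can be generated at cost $Cd(l+1)$. For each $t>0$, $\mathbb E\exp(tH/\sqrt d)$ is bounded uniformly in $d$.*

*Proof.* Each coordinate is a series $\sum_{j\ge1}\zeta_je_j$ with independent standard normal coefficients. The Schauder functions $e_j$, $2^l\le j<2^{l+1}$, have nonoverlapping supports, height $2^{-l/2-1}$, and slopes $\pm2^{l/2}$. Write $\zeta_j=\sqrt{2E_j}\cos\Theta_j$, with standard exponential $E_j$ and uniform angles $\Theta_j$.

Let $M$ be the least positive integer such that $E_j\le M+2\ln j$ for all $j$. For integers $u\ge1$,

$$\mathbb P(M\le u)=\prod_{j\ge1}(1-e^{-u}j^{-2})=\frac{\sin(\pi e^{-u/2})}{\pi e^{-u/2}}\ge1-2e^{-u}.$$

Thus $M$ can be generated first. For a finite set $S$,

$$\mathbb P(M\le u\mid E_j,\ j\in S)=\mathbb P(M\le u)\prod_{j\in S}\frac{1\{E_j\le u+2\ln j\}}{1-e^{-u}j^{-2}} .$$

Given $M$ and the variables generated so far, the density of a further $E_j$ is therefore an exponential density times an explicit function with two steps. It is sampled by inversion at bounded cost, if the products for $u=M$ and $u=M-1$ are stored. A dyadic point of level $l$ involves at most $l$ coefficients per coordinate.

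On level $l$ we have $|\zeta_j|\le\sqrt{5M(l+1)}$. The increments of that level are at most

$$\sqrt{5M(l+1)}\,\min\{2^{l/2}|s-s'|,\,2^{-l/2}\}\le\sqrt{5M(l+1)}\;2^{-l/6}|s-s'|^{1/3}.$$

So we can take $H=C(M_1+\dots+M_d)^{1/2}$, with one $M_i$ for each coordinate. Jensen's inequality gives $\mathbb E\exp(\sum_iM_i/(2d))\le\mathbb Ee^{M/2}<\infty$, which implies the last assertion. ∎

From now on we regard the whole path and $H$ as drawn in advance. Conditioning on the path includes conditioning on $H$.

A vector $a\in R^k$ is called *accessible at price $\Gamma\ge1$* if, for each $t\in(0,1]$, one can generate independent vectors $X$ with

$$\mathbb EX=a,\qquad|X-a|\le t,$$

each at expected cost at most $\Gamma t^{-q}$. Known vectors are accessible. Sums and differences of a bounded number of accessible vectors are accessible at $C$ times the sum of the prices.

The next lemma uses a randomized level, as in [20].

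LEMMA 4.2. *Let $v(s)=y+s(z-y)+\tau\beta(s)$, where $y,z,\tau$ are known, and let $f=c\circ v$. Let $G\ge1$ be a known number with $|f(s)-f(s')|\le G|s-s'|^{\alpha/3}$. Let $J$ be a union of dyadic intervals of length $1/n$. Given the path, $\int_Jf$ is accessible at price $Cdn^2G^q$.*

*Proof.* Put $\gamma=\alpha/3$ and $[s]_l=2^{-l}\lfloor2^ls\rfloor$. Let $U$ be uniform on $[0,1]$, and let $j\ge0$ be independent of $U$ with probabilities $\pi_j=(1-2^{-\gamma})2^{-\gamma j}$. For $2^l\ge n$, define

$$X=\int_Jf([s]_l)\,ds+1_J(U)\,\frac{f([U]_{l+j+1})-f([U]_{l+j})}{\pi_j}.$$

The integral is a finite sum, and $\mathbb EX=\int_Jf$ by telescoping. The last term is bounded by $G2^{-\gamma l}/(1-2^{-\gamma})$, so the error of $X$ is at most twice this number. Error $t$ is reached with $2^l\le Cn(G/t)^{1/\gamma}$, and the expected cost is at most $Cd\,4^l$. ∎

For the path $w$ we use

$$G:=L(\varrho+3)(1+\varrho),\qquad\varrho:=|x_0|+|x|+H. \tag{4.1}$$

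The number $\varrho$ bounds both $\max|w|$ and the $1/3$-Hölder constant of $w$.

The next procedure realizes the first idea of Section 2. It is related to the simulation of events from random bounds in [18].

LEMMA 4.3. *Let $a$ be accessible at price $\Gamma$.*

(i) *For $0<\varepsilon\le1$, a vector distributed as $a+\varepsilon Z$ can be generated at expected cost $C\Gamma\varepsilon^{-q}$.*

(ii) *For $\xi\in R^k$, a complex variable with mean $e^{i\xi\cdot a}$ and modulus at most $2$ can be generated at expected cost $C\Gamma(1+|\xi|)^q$.*

*Proof.* (i) The coordinates are treated independently, so let $k=1$. Draw $X$ with $|X-a|\le\varepsilon$. Propose $y$ uniformly on $[X-2\varepsilon,X+2\varepsilon]$, and put
$$u_{1,2}=\tfrac18\big(1\pm(y-a)/\varepsilon\big)\le\tfrac12 .$$
Accept $y$ with probability $(u_1)_+^{q+1}(u_2)_+^{q+1}$, and repeat until acceptance. The accepted value has the required law. The overall acceptance probability depends only on $q$.

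It remains to produce a $v_+^{q+1}$-coin for $v\le1/2$, starting with $v=u_1$ or $v=u_2$. Draw an estimate $V$ of $v$ with error at most $1/16$.

If $V\ge1/8$, then $v\ge1/16$, and unbiased estimates of $v$ with this accuracy lie in $[0,1]$. Multiply $q+1$ new independent estimates and toss a coin with the resulting probability.

If $V<1/8$, then $2v\le1/2$. With probability $1-2^{-q-1}$, return $0$. Otherwise repeat the procedure with $2v$ in place of $v$.

The success probability and the function $v_+^{q+1}$ satisfy the same recursion, which contracts differences by the factor $2^{-q-1}$. Hence they coincide. The $l$th repetition is reached with probability at most $2^{-(q+1)l}$. It needs estimates of $a$ with error $\varepsilon2^{-l-1}$, so it costs at most $C\Gamma\varepsilon^{-q}2^{ql}$. The sum over $l$ converges.

(ii) Take $\varepsilon=1/(1+|\xi|)$, and divide $\exp(i\xi\cdot(a+\varepsilon Z))$ by $\mathbb E\cos(\varepsilon\xi\cdot Z)$. The divisor is an elementary function of $\varepsilon\xi$, and it is at least $1-\varepsilon^2|\xi|^2/2\ge1/2$. ∎

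We use the following result of Huber [13, Theorem 1]. Given $\lambda>1$ and $0<u<1$, one can turn $t$-coins with unknown $t\le(1-u)/\lambda$ into a $\lambda t$-coin, with at most $9.5\lambda/u$ tosses on average. The remaining work of that algorithm is proportional to the number of tosses.

LEMMA 4.4. *Suppose that independent copies of a variable in $[-M,M]$ are available. Let its mean $\mu$ be known to lie in $[a_1+t,a_2-t]$, where $t>0$ and $-M\le a_1<a_2\le M$. Then a variable with values in $\{a_1,a_2\}$ and mean $\mu$ can be generated from at most $361(M/t)^2$ copies on average.*

*Proof.* One copy gives a $(\mu+M)/(2M)$-coin. Huber's algorithm turns such coins into a $(\mu+M)/(a_2+M)$-coin, whose complement has probability $(a_2-\mu)/(a_2+M)$. A second application gives an $(a_2-\mu)/(a_2-a_1)$-coin. An application with factor one is omitted. Each application needs at most $19M/t$ inputs on average. Return $a_1$ on success and $a_2$ otherwise. ∎

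Our lower bound for the density $p$ will be exponentially small. The last procedure of this section pays only for its logarithm when the true value is not small.

LEMMA 4.5. *Let $0<4\eta\le\delta\le1$. Suppose that independent copies of a variable in $[-1,1]$ with mean $\mu\in[\eta,1/2]$ are available. Then a $\mu$-coin can be generated. The expected number of copies is at most $C\delta^{-4}\ln(2/\eta)$ if $\mu\ge\delta$, and at most $\eta^{-2}$ times this bound in any case.*

*Proof.* Randomize each copy to a sign $\pm1$ with mean $\mu$. A *batch* is the average $S$ of $\lceil32\delta^{-2}\ln(2/\eta)\rceil$ signs. Call it *bad* if $S<\delta/2$. Let $\pi>0$ be the probability of this event, and let $\mu'$ be the conditional mean of a bad batch.

We claim that $\mu'\ge\eta/2$. The conditional laws of a bad batch form an exponential family, so $\mu'$ is nondecreasing in $\mu$. For $\mu=\eta$, Hoeffding's inequality gives $\mathbb P(S\ge\delta/2)\le\eta/2$. Hence $\mathbb E(S;S<\delta/2)\ge\eta/2$, which proves the claim.

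Since also $\mu'\le1/2$, Lemma 4.4 yields a $\mu'$-coin from $C\eta^{-2}$ bad batches on average. Each bad batch is found by rejection, from $1/\pi$ batches on average.

Now draw $j=\lceil2/\delta\rceil+1$ batches. If at most one is bad, their average lies in $[0,1]$. Otherwise, replace every bad batch by a new $\mu'$-coin. The average then lies in $[0,1]$ again, and its conditional mean, given which batches are bad, is unchanged. A coin with this average as its probability is a $\mu$-coin.

The expected number of replacements is at most $j^2\pi^2$. So at most $j+Cj^2\pi\eta^{-2}$ batches are used on average. If $\mu\ge\delta$, Hoeffding's inequality gives $\pi\le\eta^4$. ∎

## 5. THE DENSITY OF A BLOCK

The following lemma is the source of smoothness. It involves no derivative of the integrand. We write $U(y,r)$ for the closed ball with centre $y$ and radius $r$.

LEMMA 5.1. *Let $f:R^d\to R$ be continuous, and let $D:=|f(y)-f(z)|>0$. Suppose that $f$ differs from its value at the centre by at most $D/(48d)$ on each of the balls $U(y,2r)$ and $U(z,2r)$. Let $v$ be the bridge from $y$ to $z$ of duration $h\le1$. Then, for $\lambda>0$,*

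$$\Big|\mathbb E\exp\Big(i\lambda\int_0^hf(v(s))\,ds\Big)\Big|\le250\Big(\frac dr\Big)^{d+2}\exp\Big(\frac{|y-z|^2}{2h}-\frac{r\sqrt{\lambda D}}{12d}\Big).$$

*Proof.* Let $Q_t(u,u')$ be the Brownian transition density multiplied by the expectation of $\exp(i\lambda\int_0^tf)$ along the bridge from $u$ to $u'$. This kernel is continuous for $t>0$ and symmetric in $u,u'$. Its modulus is at most the transition density. For real $\tau$, put

$$\Phi_\tau(u):=\int_0^\infty e^{(i\tau-1)t}\,Q_t(u,z)\,dt,\qquad\omega:=\max\{|\tau+\lambda f(y)|,\ |\tau+\lambda f(z)|\}.$$

Note that

$$\omega=\big|\tau+\tfrac12\lambda(f(y)+f(z))\big|+\tfrac12\lambda D. \tag{5.1}$$

We estimate $\Phi_\tau(y)$. By symmetry we may assume $\omega=|\tau+\lambda f(y)|$. The hypothesis implies $|y-z|>2r$. Maximizing the transition density over $t$ gives

$$|\Phi_\tau|\le M:=\big(d/(2\pi er^2)\big)^{d/2}\qquad\text{on }U(y,r).$$

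Put $\rho=d\sqrt{6/\omega}$, and suppose that $U(u,\rho)\subset U(y,r)$. Let $W$ be a Brownian motion from $u$, and let $T$ be its exit time from $U(u,\rho)$. Then

$$\Phi_\tau(u)=\mathbb E\Big[\exp\Big(-T+i\int_0^T(\tau+\lambda f(W(s)))\,ds\Big)\,\Phi_\tau(W(T))\Big]. \tag{5.2}$$

Indeed, after the endpoint is integrated against a test function supported near $z$, this is the strong Markov property. Continuity and dominated convergence then give (5.2).

We have $\mathbb ET=\rho^2/d=6d/\omega$ and $\lambda D\le2\omega$. Replacing $f(W(s))$ by $f(y)$ therefore changes the exponential in (5.2) by at most $\lambda D\,\mathbb ET/(48d)\le1/4$ in mean modulus.

By rotation invariance, $T$ and $W(T)$ are independent. The Laplace transform of $T$ (see [17]) and the product formula for Bessel functions give

$$\mathbb Ee^{-\zeta T}=\prod_{l\ge1}(1+2\zeta\rho^2/j_l^2)^{-1},\qquad\operatorname{Re}\zeta\ge0,$$

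where $j_1<j_2<\cdots$ are the positive zeros of the Bessel function of order $d/2-1$. The number $j_1^2$ is the first Dirichlet eigenvalue of the unit ball. Comparison with the inscribed cube gives $j_1^2\le\pi^2d^2/4<3d^2$. All factors have modulus at most one, so

$$|\mathbb Ee^{-(1\pm i\omega)T}|\le\frac{j_1^2}{2\omega\rho^2}\le\frac14 .$$

Consequently, (5.2) implies $|\Phi_\tau(u)|\le\frac12\sup_{|u'-u|=\rho}|\Phi_\tau(u')|$. Starting from $y$, we iterate this $\lfloor r/\rho\rfloor$ times and obtain

$$|\Phi_\tau(y)|\le2M\,2^{-r/\rho}\le2M\exp\big(-r\sqrt\omega/(4d)\big).$$

The function $t\mapsto e^{-t}Q_t(y,z)$, extended by zero to $t\le0$, is continuous and integrable. We have just shown that its Fourier transform is integrable. Fourier inversion and (5.1) yield

$$e^{-h}|Q_h(y,z)|\le\frac{2M}{\pi}\int_{\lambda D/2}^\infty e^{-r\sqrt\omega/(4d)}\,d\omega\le\frac{256M}{\pi}\,\frac{d^2}{r^2}\,e^{-r\sqrt{\lambda D}/(12d)}.$$

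Division by $(2\pi h)^{-d/2}e^{-|y-z|^2/(2h)}$ proves the lemma. ∎

Now fix a block at a stage $n\ge n_0$, and condition on the $y_i$. The pieces of $w$ on the intervals $J_i$ are independent bridges. Define $B_g$ and $\bar B_g$ like $B$ and $\bar B$, with $I_g$ in place of $I$, and put $\psi_g(\xi):=\mathbb Ee^{i\xi\cdot B_g}$. We use without further mention that $d\le n^{1/4}$ and that $n$ exceeds a large constant depending on $k,\alpha$.

A bridge of duration $h$ deviates from its chord by more than $n^{-1/4}$ with probability at most $2d\exp(-2\sqrt n/d)$. If it does not, then (2.2) gives $|c(w(s))-c(y_i)|\le2n^{-4\theta}$ on $J_i$. Therefore

$$\mathbb P\Big(\sum_{g=0}^K|B_g-\bar B_g|\le\tfrac12hn^{-2\theta}\Big)\ge1-n^{-2}. \tag{5.3}$$

LEMMA 5.2. *Put $C_1:=7+8/\alpha$ and $\Lambda:=n^{KC_1+1}$. There is a constant $C_2\ge1$, depending only on $k,\alpha$, such that the following assertions hold with $\eta:=\exp(-n^{C_2})$:*

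(i) *$|\psi_g(\xi)|\le\sigma(\xi):=\min\{1,\,n^{C_1}/|\xi|\}$ for $g=1,\dots,K$;*

(ii) *$B$ and $B-B_0$ have densities that are bounded by $\Lambda$ and Lipschitz with constant $\Lambda$;*

(iii) *the density $p$ of $B$ satisfies $p(a)\ge\eta$ whenever $|a-\bar B|\le2hn^{-2\theta}$.*

*Proof.* (i) Let $e=\xi/|\xi|$. By (B1), there is an $i\in I_g$ with $|e\cdot D_i|\ge n^{-2}/\sqrt k$. Apply Lemma 5.1 to $f=e\cdot c$ on the interval $J_i$, with $r=n^{-4/\alpha}$. Its hypothesis holds because $2n^{\theta-4}\le n^{-2}/(48d\sqrt k)$. The other factors of $\psi_g$ have modulus at most one. Hence

$$|\psi_g(\xi)|\le e^{n-t},\qquad t:=n^{-4/\alpha-2}\sqrt{|\xi|}.$$

For $t\ge2n$ this is at most $e^{-t/2}\le4n^2/t^2$. For $t<2n$ the bound $4n^2/t^2$ is trivial. Finally, $4n^2/t^2\le n^{C_1}/|\xi|$.

(ii) Both characteristic functions are bounded by $\sigma^K$, and
$$\int(1+|\xi|)\,\sigma(\xi)^K\,d\xi\le Cn^{(k+1)C_1}\le\Lambda .$$

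(iii) Let $p'$ be the density of $B-B_0$. The ball of radius $hn^{-2\theta}$ about $\bar B-\bar B_0$ has volume at most one. By (5.3), it contains a point $a'$ with $p'(a')\ge1/2$. Thus $p'\ge1/4$ on $U(a',\rho)$, where $\rho:=1/(4\Lambda)$. It follows that

$$p(a)=\mathbb Ep'(a-B_0)\ge\tfrac14\,\mathbb P\big(|B_0-(a-a')|\le\rho\big). \tag{5.4}$$

We have $a-a'=\bar B_0+hu$ with $|u|\le3n^{-2\theta}$. By (B2),
$$u=\sum_{l=1}^kt_l\big(c(y_{i_l})-c(y_{i_0})\big),\qquad|t|\le3n^{-\theta}.$$
Put $t_0=-\sum_{l\ge1}t_l$. Then the numbers $\pi_l=(1+t_l)/(k+1)$ form a probability vector, and

$$a-a'=(k+1)\,h\sum_{l=0}^k\pi_l\,c(y_{i_l}).$$

Put $\tau=\rho n^{-3}$. For each $i\in I_0$, define a deterministic path $v_i$ on $J_i$ as follows. It runs from $y_i$ through $y_{i_0},\dots,y_{i_k}$ to $y_{i+1}$, along $k+2$ straight segments, each traversed at constant speed in time $\tau/(k+2)$. It rests at $y_{i_l}$ for the time $\pi_l(h-\tau)$.

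The unit neighbourhoods of these paths lie in a ball about the origin of radius at most $n+2$, on which the Hölder constant of $c$ is at most $n^\theta$. The oscillation of $c$ on this ball is at most $n^2$. So $\int_{J_i}c(v_i)$ differs from $h\sum_l\pi_lc(y_{i_l})$ by at most $\tau n^2=\rho/n$.

If $|w-v_i|\le r_1:=(\rho/n)^{1/\alpha}$ on $J_i$, then replacing $v_i$ by $w$ adds an error of at most $\rho/n$. If this holds for all $i\in I_0$, the total error is at most $2(k+1)\rho/n\le\rho$, and the event in (5.4) occurs.

It remains to bound the probability of these tubes. A scalar Brownian motion stays in $[-u,u]$ up to time one with probability at least $\exp(-\pi^2/(8u^2))$. Taking $u=r_1/(2\sqrt d)$, we see that a centred bridge of duration $h$ stays in $U(0,r_1)$ with probability at least $\exp(-\pi^2d^2/(2r_1^2))$.

Moreover, $\int|\dot v_i|^2\le Cn^2/\tau$, and subtracting the chord does not increase this energy. By the Cameron–Martin formula and Jensen's inequality on the symmetric tube, each tube has probability at least

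$$\exp\big(-Cn^2/\tau-\pi^2d^2/(2r_1^2)\big).$$

The $k+1$ pieces are independent, and the exponent is bounded in modulus by a fixed power of $n$. This proves (iii). ∎

LEMMA 5.3. *Let $a$ be accessible at price $\Gamma$. A real variable $\hat p(a)$ with $\mathbb E\hat p(a)=p(a)$ and $|\hat p(a)|\le\Lambda$ can be generated in almost surely finite time. Under* (2.4), *the expected cost is at most $Cn^C\Gamma$.*

*Proof.* Draw $\xi$ from the density $\pi(\xi)=\text{const}\,(1+|\xi|^2)^{-K/2}$. To do so, divide a standard normal vector in $R^k$ by the length of an independent one in $R^{K-k}$.

Generate new bridges on the intervals of $I_g$, with the given endpoints, and apply Lemmas 4.2 and 4.3(ii) to the sum of their integrals. This gives a variable with mean $\psi_g(\xi)$ and modulus at most $2$. For $g=0$, call it $\Psi_0$.

For $g\ge1$, use independent copies of this variable and apply Lemma 4.4 separately to the real and imaginary parts. Take $M=2$, $a_2=-a_1=2\sigma(\xi)$, and $t=\sigma(\xi)$, as Lemma 5.2(i) permits. We obtain $\Psi_g$ with mean $\psi_g(\xi)$ and $|\Psi_g|\le3\sigma(\xi)$, from at most $C(1+|\xi|)^2$ copies on average.

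Let $V$ be the estimator of $e^{-i\xi\cdot a}$ from Lemma 4.3(ii). Generate all factors independently, given $\xi$, and put

$$\hat p(a):=\frac{\operatorname{Re}(V\,\Psi_0\Psi_1\cdots\Psi_K)}{(2\pi)^k\,\pi(\xi)} .$$

Fourier inversion shows that this variable is unbiased. Since $\sigma(\xi)\le\sqrt2\,n^{C_1}(1+|\xi|^2)^{-1/2}$, its modulus is at most $Cn^{KC_1}\le\Lambda$.

For a new bridge on $J_i$, rescaled to $[0,1]$, Lemma 4.2 applies with the constant $L(|y_i|+1+H)(2+H)$. Under (2.4), this is at most $n^\theta e^{bH/\sqrt d}(2+H)$. By Lemma 4.1, its $q$th moment is at most $Cn^C$.

Given $\xi$, the expected cost is thus at most $Cn^C\Gamma(1+|\xi|)^{q+2}$. This is integrable against $\pi(\xi)$, because $K-k=q+3$. ∎

## 6. PROOFS OF THE THEOREMS OF SECTION 2

We first check that every stage can be carried out in almost surely finite time. Given the path, $B$ and $R$ are accessible by Lemma 4.2. Lemma 4.3(i) performs Step 2 and produces the proposals in Step 4. Lemma 5.3 performs Step 3.

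In Step 4, every proposal satisfies

$$|O-R-Y|\le\varepsilon\sqrt k\le\delta/\Lambda\le\tfrac12hn^{-2\theta}. \tag{6.1}$$

The first test in Step 3 and Lemma 5.2(iii) therefore guarantee $p(O-R)\ge\eta$. The vector $O-R$ is accessible. The acceptance coin is obtained from Lemma 4.5, applied to $\hat p(O-R)/(2\Lambda)$ with the parameters $\eta/(2\Lambda)$ and $\delta/(2\Lambda)$.

Next we show that the supply of blocks is never exhausted.

LEMMA 6.1. *Suppose that $\Delta>0$. Let $n_*$ be the least power of two such that $n_*\ge n_0$ and $n_*^\theta\ge\max\{G,16m/\Delta\}$, with $G$ from* (4.1). *Then a block is chosen at every stage $n\ge n_*^2$ that is reached.*

*Proof.* We use the classical maximal volume argument. Let $S\subset R^k$ be finite, with $\max_{v\in S}|e\cdot v|\ge t>0$ for every unit vector $e$. Choose $v_1,\dots,v_k\in S$ with maximal absolute determinant. By Cramer's rule, every element of $S$ is a combination of them with coefficients in $[-1,1]$. Hence $\sum_l|e\cdot v_l|\ge t$, and the $v_l$ are $(t/\sqrt k)$-spanning.

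Consider a stage $n\ge n_*$. Since $G\le n^\theta$, all indices are regular. The interval $[0,1]$ is partitioned into the intervals of earlier blocks, which we call *used*, and the remaining $J_i$, which we call *free*. The used intervals have total length at most $2m/n_0<1$.

We claim that a block of free intervals exists if there is a number $W\ge8mn^{-\theta}$ with the following properties:

(a) the values of $c(w)$ at the endpoints of this partition form a set of width at least $W$;

(b) the norms of the increments of $c(w)$ over the used intervals sum to at most $W/8$.

From any endpoint, the left end of some free interval can be reached by crossing used intervals and at most one free interval. This changes $c(w)$ by at most $W/8+n^{-4\theta}\le W/4$. So the values $c(y_i)$ with free $i$ have width at least $W/2$. Fix a free $i_0$. The maximal volume argument, applied to the vectors $c(y_i)-c(y_{i_0})$ with $t=W/4$, gives a group $I_0$ satisfying (B2).

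Suppose that fewer than $m$ free indices have been selected. For every unit vector $e$, the sum of $|e\cdot D_i|$ over the other free indices is at least
$$W-W/8-mn^{-4\theta}\ge W/2 .$$
The maximal volume argument with $t=W/(2n)$ gives a further group satisfying (B1). Repeating this $K$ times proves the claim.

Suppose that no block has been chosen before the stage $n=n_*$. Every point of the curve $c(w)$ lies within $Gn^{-\alpha/3}\le n^{-\theta}\le\Delta/4$ of a grid value. So the claim applies with $W=\Delta/2$. Hence the first block is chosen at some stage $n_1\le n_*$.

Now let $n\ge n_*^2$, and put $W=n_1^{-\theta}/\sqrt k$. Then $W\ge8mn^{-\theta}$. The grid points of stage $n_1$ are endpoints of the present partition, so (B2) for the first block implies (a). The sum in (b) is at most $m\sum_{l\ge0}(2^ln_1)^{-4\theta}\le W/8$. The claim applies again. ∎

*Proof of Theorem 2.1.* Given the path, each procedure uses new random numbers and returns a result with the prescribed law. We may therefore represent the joint law of the path and the decisions as follows. For each stage, take a noise vector $Z_n$ and a uniform variable $U_n$, all independent of each other and of $w$. Put $Y=B+\varepsilon Z_n$. Let Step 3 be passed if $U_n$ is below the probability of passing it. This probability depends only on $Y$, the block, and the grid values, because $\hat p(Y)$ uses new bridges.

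*The law of the output.* Fix a stage $n$ and a possible history of choices up to this stage, ending with a block $I$. Let $E$ be the event that this history occurs. Let $\mathcal G$ be generated by $w$ outside the interiors of the $J_i$, $i\in I$, and by $Z_{n'},U_{n'}$ for $n'<n$.

These interiors contain no grid point of a stage up to $n$, and they do not meet the intervals of the earlier blocks. Hence $E\in\mathcal G$. Moreover, $R$ and the grid values are $\mathcal G$-measurable. By the Markov property, $B$ has the conditional density $p$ on $E$.

By Bayes' formula, the density of $B$ given $\mathcal G$, $Y$, and $U_n$ is proportional to

$$p(a)\,\kappa\big((Y-a)/\varepsilon\big). \tag{6.2}$$

Since $\kappa$ is even, the accepted value of $O-R$ in Step 4 also has the conditional density proportional to (6.2). Thus $O$ and $A=R+B$ have the same conditional law on the event that the algorithm stops with this history. Summing over all stages and histories, we obtain

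$$\mathbb P(\text{stop},\ O\in S)=\mathbb P(\text{stop},\ A\in S) \tag{6.3}$$

for all Borel sets $S$. The same holds jointly with the values $w(i/n_0)$. By (6.2), the measure (6.3) is absolutely continuous.

*Termination.* Condition on $\mathcal G$, on the event $E$. By (5.3), the probability that $|B-\bar B|>\frac12hn^{-2\theta}$ is at most $n^{-2}$. The probability that $|B-\bar B|\le\frac12hn^{-2\theta}$ and $p(B)<5\delta$ is at most $5\delta$.

Outside these events, $|Y-B|\le\delta/\Lambda$ implies that the first test of Step 3 is passed and that $p(Y)\ge4\delta$. By Hoeffding's inequality and (2.3), the second test then fails with probability at most $\eta^3$. So a chosen block is abandoned with conditional probability at most $7n^{-2}\le1/n$.

Suppose that stage $2^j$ is reached, $\Delta>0$, and $n_*^4\le2^j$. By Lemma 6.1, a block was chosen and abandoned at every stage $2^l$ with $j/2\le l<j$. Successive conditioning gives

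$$\mathbb P(\Delta>0,\ \text{stage }2^j\text{ is reached})\le\mathbb P(\Delta>0,\ n_*^4>2^j)+2^{-(j/2)\lfloor j/2\rfloor}. \tag{6.4}$$

The right side tends to zero. Thus (i) implies (iii). By (6.3), (iii) implies (ii) and the assertions about the output.

*The degenerate case.* It remains to show that (ii) implies (i). Suppose that $\mathbb P(\Delta=0)>0$. Let $V$ be the affine hull of the curve $c(w)$. It contains $c(x_0)$ and $A$. For some $l<k$, it has dimension $l$ with positive probability. If $l=0$, the law of $A$ has an atom.

Let $l\ge1$. For $u\in(R^d)^l$, let $V(u)$ be the affine hull of $c(x_0),c(u_1),\dots,c(u_l)$. By continuity and countability, there are $2l$ distinct rational times $s_1,\dots,s_l,s'_1,\dots,s'_l$ in $(0,1)$ such that, with positive probability,

$$V=V(w(s_1),\dots,w(s_l))=V(w(s'_1),\dots,w(s'_l)).$$

The joint law of these $2l$ points is absolutely continuous with respect to $\mu\otimes\mu$, where $\mu$ is the standard Gaussian measure on $(R^d)^l$. Up to a null event, two independent, identically distributed random subspaces can coincide only at atoms of their law. There are only countably many atoms. Hence $V$ equals some fixed proper affine subspace with positive probability. Since $A\in V$, assertion (ii) fails. ∎

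*Proof of Theorem 2.2.* Condition on the path and on the earlier stages. We claim that the expected cost of stage $n$ is at most $Cn^{s_1}G^q$, for a constant $s_1$.

Step 1 examines at most $n^m$ candidates, and (B1) and (B2) are semidefiniteness tests for $k\times k$ matrices. The numbers $1/\varepsilon$ and $N$ are bounded by powers of $n$. So Lemmas 4.1–4.3 and 5.3 give the claim for Steps 1–3.

For Step 4, condition also on $Y$. If $p(Y)>2\delta$, then (6.1) gives $p(O-R)\ge\delta$ for every proposal. There are at most $2\Lambda/\delta$ rounds on average. By Lemma 4.5, each costs at most $Cn^CG^q$ on average.

If $p(Y)\le2\delta$, then Step 4 is entered with probability at most $\eta^3$, by Hoeffding's inequality. It has at most $2\Lambda/\eta$ rounds on average, each of expected cost at most $Cn^C\eta^{-2}G^q$. The powers of $\eta$ cancel, and the claim follows.

Markov's inequality gives $\mathbb P(n_*^4>2^j)\le2^{-j(2s_1+2)}\,\mathbb En_*^{8s_1+8}$. By (6.4) and the Cauchy–Schwarz inequality, the total expected cost is at most

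$$C(\mathbb EG^{2q})^{1/2}\sum_j2^{js_1}\,\mathbb P(\text{stage }2^j\text{ is reached})^{1/2}\le C(\mathbb EG^{2q})^{1/2}\big(\mathbb En_*^{8s_1+8}\big)^{1/2}.$$

By definition,
$$n_*\le2\max\{n_0,\ G^{1/\theta},\ (16m/\Delta)^{1/\theta}\}.$$
Under (2.4) we have $1+\varrho\le\sqrt d\,L(\varrho)$, so that

$$G\le C\sqrt d\;L(|x_0|+|x|)^2\,e^{2bH/\sqrt d}.$$

Lemma 4.1 now gives the asserted bound. The last statement of the theorem holds because $\Delta\ge|c(x)-c(x_0)|$ for $k=1$. ∎

## 7. FURTHER RESULTS ON EXACT SAMPLING

We now show that the restrictions in Section 2 belong to the problem itself. Fix $d,k,x_0,x$. A *method* is any measurable randomized procedure that learns about $c$ only by asking for its values at adaptively chosen points. It is *exact for $c$* if it stops almost surely after finitely many questions and its output has the law of $A$.

We compare runs for different functions with the same random numbers. Two runs coincide if the functions agree at all points asked for in one of them. Arguments of this type are used for nonnegative estimators in [14].

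PROPOSITION 7.1. *Let a method be exact for all nondegenerate functions in $\mathcal H(\alpha,L)$. Let $c$ satisfy* (2.1) *with $L/2$ in place of $L$.*

(i) *If $c$ is degenerate, the method is not exact for $c$.*

(ii) *If $k=1$, $c$ is nondegenerate, and the expected number of questions for $c$ is finite, then $\mathbb P(\Delta\le u)=O(u^{1/11})$ as $u\to0$.*

*Proof.* For $0<r<\min\{\rho,1\}$, put
$$\varphi_{\rho,r}(y):=\big(r-\big||y-x_0|-\rho\big|\big)_+ .$$
This function is positive exactly on an open spherical shell. Let $Q$ be the set of points asked for in the run with $c$.

(i) Suppose that the method is exact for $c$. By Theorem 2.1, its output lies in some Lebesgue null set with probability $\pi>0$.

Only countably many spheres about $x_0$ meet $Q$ with positive probability. Choose other radii $\rho_l\downarrow0$. Since $Q$ is finite, we can choose $r_l$ so small that the shells are disjoint and their union meets $Q$ with probability less than $\pi/2$.

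Let $e_1,\dots,e_k$ be the unit vectors of $R^k$, and let $[l]\in\{1,\dots,k\}$ be congruent to $l$ modulo $k$. For $t\in R^k$ with $|t|\le1/4$, put

$$c_t:=c+\sum_lt_{[l]}\,\varphi_{\rho_l,r_l}\,e_{[l]} .$$

The added function is bounded by $1/4$ and has Lipschitz constant at most $1/4$. Hence $c_t\in\mathcal H(\alpha,L)$.

Almost every path meets all sufficiently small spheres about $x_0$. It therefore contains points $z_1,\dots,z_k$ with
$$c_t(z_i)-c_t(x_0)=c(z_i)-c(x_0)+t_ia_ie_i,\qquad a_i>0 .$$
The determinant of these vectors is a nonzero polynomial in $t$. By Fubini's theorem, $c_t$ is nondegenerate for almost every $t$.

For such $t$, the output of the method has an absolutely continuous law, by Theorem 2.1. But it coincides with the output for $c$ with probability greater than $1-\pi/2$. This is a contradiction.

(ii) For small $r$, consider the disjoint shells with $\rho=2lr$, $1\le l\le r^{-1/2}$. One of them meets $Q$ with probability $O(\sqrt r)$. Let $\varphi$ be the corresponding function, and put $X=\int_0^1\varphi(w(s))\,ds$.

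Outside an event of probability $O(\sqrt r)$, we have $|w(1/2)-x_0|>2\sqrt r$, and the $1/3$-Hölder constant of $w$ is at most $r^{-1/3}$. The path then meets the middle sphere of the shell and stays within $r/2$ of the meeting point for a time $r^4/8$. Hence $X\ge r^5/16$.

Along a path on which $c$ is not constant, $c+t\varphi$ is constant for at most one $t$. So the method is exact for $c+t\varphi$, for almost every $t\in[0,1/4]$. Comparison of the runs gives

$$\mathbb P(\Delta\le u)\le\mathbb P(|A-c(x_0)|\le u)\le\mathbb P(|A+tX-c(x_0)|\le u)+O(\sqrt r).$$

Averaging over $t$ bounds the right side by $O(ur^{-5}+\sqrt r)$. Take $r=u^{2/11}$. ∎

For instance, let $d=1$, $x_0=0$, $x=-1$, and $c(y)=(y_+)^{12}$. This function is nondegenerate, and $\mathbb P(\Delta\le u)\sim2u^{1/12}$. Our algorithm samples $A$ exactly, but no method as in Proposition 7.1 does so at finite expected cost.

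Finally, smoothness of $c$ cannot replace the knowledge of a bound such as (2.1).

PROPOSITION 7.2. *Let $d=k=1$, $x_0=0$, and $x=1$. No method is exact for all infinitely differentiable $c:R\to[0,1]$ with $c(0)=0$ and $c(1)=1$.*

*Proof.* Suppose that such a method exists. Take such a function with $c=1$ on $[1,\infty)$. Then $\mathbb P(A>3/4)>0$. So, for some $N$, the method asks at most $N$ questions and returns a value above $3/4$ with probability $\pi>0$.

Let $\chi:R\to[0,1]$ be smooth and $1$-periodic, with mean at most $1/2$ and with $\chi=1$ within distance $1/10$ of the integers. For positive integers $M$, the functions $c_M(y)=c(y)\chi(My)$ belong to the class considered. Let $A_M$ be their integrals (1.1).

By the Riemann–Lebesgue lemma, $\int_0^1\chi(Mw(s))\,ds$ converges in mean square to the mean of $\chi$. Hence $\mathbb P(A_M>3/4)\to0$.

Now fix any points $z_1,\dots,z_N$. By the pigeonhole principle, at least $10^{-N}j-1$ of the integers $M\le j$ bring all $Mz_i$ within $1/10$ of integers. For these $M$, the functions $c_M$ and $c$ agree at all $z_i$. Comparison of the runs gives

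$$\frac1j\sum_{M=1}^j\mathbb P(A_M>3/4)\ge\pi\,(10^{-N}-1/j).$$

This is impossible for large $j$. ∎

## 8. COMMENTS AND OUTLOOK

The multi-step estimators of [22] use the conditional independence of the pieces of a bridge to factor an expectation. Here the same independence lets a few pieces absorb the uncertainty about all the others. The output is not the integral along the path that was inspected, but it has the same law. This is why the obstacle noted in [22, Section 7] does not apply.

The result is a statement about complexity. The exponents are large, the algorithm has not been implemented, and we make no claim of practical efficiency. For the single number $I_c$, the estimators of [12, 22] are much simpler wherever they apply.

Three questions remain open. First, there is a gap between the negative moments that are sufficient in Theorem 2.2 and those that are necessary in Proposition 7.1(ii). Second, the time-dependent potentials admitted in [22] are not covered, because Lemma 5.1 uses the Fourier transform in time. Third, singular potentials, such as the Coulomb potential, lie outside the classes $\mathcal H(\alpha,L)$.
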